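# How much can a correlation-adaptive prior gain? A geometric-mean law for high-dimensional linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sparse linear model with collinear predictors, the minimax prediction risk of the given design can be far below the familiar $s\log(ep/s)$. We ask how much of this difference can be recovered by a prior on configurations that may depend on the design in any way. We answer this for coefficient priors centered at least squares, and for spherical priors such as mixtures of $g$-priors. If the minimax risk is at most $L$ per active coefficient at all sparsities from $s$ upward, then some prior attains the rate $s\sqrt{L\log(ep/s)}$, the geometric mean of $sL$ and $s\log(ep/s)$. On some such designs no prior does better. We also find the sharp trade-off between this gain and the dimension of the posterior.

## 1 Introduction

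Suppose that we observe
$$Y=X\beta+\sigma Z,$$
with a fixed $n\times p$ design $X$ of rank $R\ge1$, a known $\sigma>0$, and $Z\sim \mathsf N(0,I_n)$. Call $\beta$ *$s$-sparse* if it has at most $s$ nonzero entries, and let $\mathcal C_s$ be the set of the corresponding means $X\beta$. The minimax risk of this particular design is
$$\mathcal R_s=\mathcal R_s(X)=\sigma^{-2}\inf_{\hat\mu}\sup_{\mu\in\mathcal C_s}\mathsf E_\mu\|\hat\mu-\mu\|^2 .$$

Many priors have been proposed to exploit the correlation structure of $X$. They include the powered correlation prior of Krishna et al. (2009), the dilution priors of George (2010), and the determinantal priors of Kojima and Komaki (2016). The empirical correlation-adaptive prior (ECAP) of Liu et al. (2018) weights a configuration $S$ by a power of $\det(X_S^\top X_S)$ and centers its coefficients near least squares. Liu et al. prove contraction at rate $s\log(p/s)$. They expect no better rate from adapting to correlation, on the ground that this is the minimax rate. Under strong collinearity, however, $\mathcal R_s$ can be as small as $s$. So how much could the best correlation-adaptive prior gain?

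The general rates known to us for such posteriors, and for exponential weights, are of order $s\log(ep/s)$ or $R$ (Rigollet and Tsybakov 2011; Martin et al. 2017; Gao et al. 2020). Abramovich and Grinshtein (2010) obtain faster rates for a posterior mode, under conditions on the sparse eigenvalues and on the size of the coefficients. Local entropy determines the order of $\mathcal R_s$, and estimators built from nets attain it (Birgé 2006; Prasadan and Neykov 2024). Zhang (2027) finds the worst-case distance from design-specific minimaxity for projected nearest neighbor estimators over $\ell_q$-hulls. None of these results determines what a prior on configurations can achieve.

We show that it can always reach a geometric mean of the design's own rate and the usual one, and in general can go no further. Section 2 describes the priors and gives an example. Section 3 states the results, and Section 4 constructs the optimal prior. The Appendix contains the proofs.

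## 2 Model specification

### 2.1 The prior

A *configuration* is a set $S$, possibly empty, of linearly independent columns. Write $V_S$ for their span, $P_S$ for the projection onto it, and $\hat\beta_S$ for the least squares estimator.

The prior first draws $S$ from a distribution $\pi$ that may depend arbitrarily on $X$ and $\sigma$, but not on $Y$. We consider two kinds of conditional prior for $\beta_S$.

* A prior is **centered** if, for each $S$, the law of $\beta_S-\hat\beta_S$ does not depend on $Y$.
* A prior is **spherical** if, for each $S$, the law of $X_S\beta_S$ does not depend on $Y$ and is invariant under the orthogonal group of $V_S$.

The ECAP conditional prior is $\mathsf N(\phi\hat\beta_S,\sigma^2gk_S(X_S^\top X_S)^\lambda)$, with $k_S$ a function of $X_S$. For $\phi=1$ it is centered, and it stays so under any hyperprior on $(\lambda,g)$. A fixed $\phi\in[0,1)$ gives a bias that grows linearly in $\|X\beta\|$, and hence no uniform rate over $\mathcal C_s$.

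The spherical class contains Zellner's $g$-prior, all of its mixtures, and the elliptical Laplace prior of Gao et al. (2020).

### 2.2 The posterior distribution

For $\alpha\in(0,1]$, the posterior is
$$\Pi^n(S,d\beta_S)\propto \exp\{-\alpha\|Y-X_S\beta_S\|^2/2\sigma^2\}\,\pi(d\beta_S\mid S)\,\pi(S).$$
Our upper bounds take $\alpha<1$, as in Liu et al. (2018). The lower bounds also cover the ordinary posterior, $\alpha=1$.

### 2.3 A motivating example

Least squares over $\mathcal C_j$ satisfies $\|\hat\mu-\mu\|^2\le2\sigma\langle Z,\hat\mu-\mu\rangle$. Hence, for every design,
$$\mathcal R_j\le4\,\mathsf E\sup\{\langle Z,v\rangle^2:v\in\mathcal C_{2j},\ \|v\|\le1\}.\tag{1}$$

Take distinct $t_1,\dots,t_p\in[-1,1]$, and let $X_{ai}=t_i^a/\sqrt{a!}$ for $0\le a<n$. This design has rank $\min(n,p)$. As $n\to\infty$, the cosine between columns $i$ and $i'$ tends to $e^{-(t_i-t_{i'})^2/2}$, the correlation of a smooth signal sampled on a fine grid.

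Let $v=X\beta\in\mathcal C_j$ have norm at most one. Then $\sqrt{a!}\,v_a=\sum_i\beta_it_i^a$. By Newton's formula, the polynomial of degree less than $j$ that interpolates $t^a$ at the active nodes has coefficients of total absolute value at most $\sum_r\binom ar2^r=3^a$. Therefore $|v_a|\le3^a\sqrt{j!/a!}$, which is at most $2^{-a}$ once $a\ge Cj$.

Now (1) gives $\mathcal R_j\le Cj$ for every $j$. On this design the factor $\log(ep/s)$ in the usual rate is entirely avoidable.

## 3 Posterior convergence properties

### 3.1 Setup and assumptions

All results are non-asymptotic, and no condition is placed on $X$. Write $\ell_s=\log(ep/s)$. For $1\le s\le R$ we have $s\le\mathcal R_s\le Cs\ell_s$. The first bound holds because $\mathcal C_s$ contains an $s$-dimensional subspace, and the second follows from (1) by a union bound.

We measure the difficulty of a design by its minimax risk per coefficient,
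$$L_s=L_s(X)=\max_{j\ge s}\mathcal R_j/j,\qquad 1\le L_s\le C\ell_s .$$
Orthogonal designs have $L_s\asymp\ell_s$, while the example above has $L_s\asymp1$. For a true vector $\beta^\star$, let
$$B_\varepsilon=\{\|X\beta-X\beta^\star\|^2>\sigma^2\varepsilon\}.$$

### 3.2 Rates under prediction error loss

The first theorem shows that adapting the prior to the design improves on $s\ell_s$ whenever $L_s=o(\ell_s)$.

**Theorem 1.** *For each $\alpha\in(0,1)$ there is a constant $M$ with the following property. Every design admits a centered prior, and also a spherical prior, such that for all $1\le s\le R$ and all $s$-sparse $\beta^\star$,*
$$\mathsf E_{\beta^\star}\Pi^n(B_{M\varepsilon})\le e^{-\varepsilon},\qquad \varepsilon=s\sqrt{L_s\ell_s}.$$

*Proof.* See Appendix A.2. ∎

The prior does not depend on $s$. The next theorem shows that the square root is sharp over the whole range of $L_s$.

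**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $s\ge2$, $p\ge Cs$, $1\le L\le\ell_s$, $\varepsilon=s\sqrt{L\ell_s}$ and $n\ge C\varepsilon$. There is an $n\times p$ design with $R\ge s$ and $L_s(X)\le CL$ such that, for every $\alpha\in(0,1]$ and every centered prior, some $s$-sparse $\beta^\star$ has*
$$\mathsf E_{\beta^\star}\Pi^n(B_{c\varepsilon})\ge1-2e^{-c\varepsilon}.$$
*If $s\ge3$, the same holds for every spherical prior.*

*Proof.* See Appendix A.3. ∎

The prior is chosen after the design and may use $s$. So no determinant weighting, clustering of predictors, or other form of dilution avoids the bound. On the same designs, best subset selection has risk at most $C\sigma^2Ls$.

### 3.3 Effective posterior dimension

Liu et al. (2018) also require parsimony: their posterior concentrates on configurations of size at most a fixed multiple of $s$. This requirement limits the gain. For $\rho\in[1,\infty]$, put
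$$\varepsilon(L,\rho)=s\max\{\sqrt{L\ell_s},\ \ell_s/\rho\}.$$

**Theorem 3.** *The following hold with constants that do not depend on $\rho$.*

*(a) Theorem 1 holds with $\varepsilon=\varepsilon(L_s,\rho)$ and the event $B_{M\varepsilon}\cup\{|S|>M\rho s\}$.*

*(b) Theorem 2 holds with $\varepsilon=\varepsilon(L,\rho)$ and the event $B_{c\varepsilon}\cup\{|S|>\rho s\}$.*

*Proof.* See Appendices A.2 and A.3. ∎

Thus, in the worst case, dividing the rate $s\ell_s$ by $\rho$ requires multiplying the posterior dimension by $\rho$. This exchange is available until $\rho$ reaches $\sqrt{\ell_s/L}$. A method that guarantees dimension $O(s)$ can guarantee no improvement in order, even when $L_s\asymp1$. In this sense the expectation of Liu et al. is correct well beyond the designs whose minimax rate is $s\ell_s$.

### 3.4 Dependence on larger configurations

One might hope to replace $L_s$ by $\mathcal R_s/s$ in Theorem 1. That fails by the largest possible order.

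**Theorem 4.** *For all large $p$ there is a design with $p$ columns and $\mathcal R_3\le C$ such that, for every $\alpha\in(0,1]$ and every centered or spherical prior, some $3$-sparse $\beta^\star$ has*
$$\mathsf E_{\beta^\star}\Pi^n(B_{c\log p})\ge1-2p^{-c}.$$
*For centered priors, $\beta^\star$ can be taken $2$-sparse. The constants are absolute.*

*Proof.* See Appendix A.4. ∎

The lower bounds concern the posterior distribution, not its mean or mode. They use very ill-conditioned designs. They do not cover coefficient priors outside our two classes, or hyperparameters estimated from $Y$.

## 4 Construction of the prior

### 4.1 A random walk through the configuration space

From now on $\sigma=1$. Write $d_S(\mu)=\|(I-P_S)\mu\|$, and for $\alpha\in(0,1)$ set
$$\gamma=\alpha(1-\alpha)/8,\qquad b=\tfrac12\log(2/\gamma).$$

For a configuration $T$ and $1\le s\le R$, let $\mathcal L_s(T)$ be a smallest list of configurations $T'\supseteq T$, of size at most $|T|+s$, such that
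$$\min_{T'\in\mathcal L_s(T)}d_{T'}(\mu)^2\le\gamma\, d_T(\mu)^2\quad\text{for all }\mu\in\mathcal C_s.\tag{2}$$
Let $Q_s(T,\cdot)$ be uniform on this list, and let $\mathrm{Unif}_s$ be uniform on the configurations of size $s$. Put $\Psi(0)=0$ and
$$\Psi(s)=s\max\{\sqrt{L_s\ell_s},\ \ell_s/\rho\},\qquad a_s=3^{-s}e^{-bs-\Psi(s)}.$$
The configuration weights are
$$w=\sum_{i\ge0}w_0Q^i,\qquad w_0=\sum_{s=1}^Ra_s\mathrm{Unif}_s,\qquad Q=\sum_{s=1}^Ra_sQ_s.\tag{3}$$

The centered prior has $\pi(S)\propto w(S)(1+\alpha)^{|S|/2}$ and $\beta_S\mid S\sim\mathsf N(\hat\beta_S,(X_S^\top X_S)^{-1})$. The spherical prior gives $(S,v)$, where $v=X_S\beta_S$, density proportional to $w(S)e^{-\|v\|}$ with respect to volume on $V_S$.

Each configuration thus passes some weight to a short list of extensions, one of which shrinks the residual of any given sparse mean. Forward stepwise representations of model priors appear in Ma (2015). The aim of keeping prior masses comparable across scales comes from doubling measures (Vol'berg and Konyagin 1987).

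### 4.2 Choice of tuning parameters

Exact values of $L_s$ are not needed. Any $\bar L_s\in[L_s,C\ell_s]$ may replace them in the prior and in the rate, provided $\bar L_s$ is nonincreasing and $s\bar L_s$ is nondecreasing. A constant will do for the example of Section 2.3. We do not claim that the lists can be computed efficiently.

## A Technical details

### A.1 Preliminary lemmas

Write $\mu=X\beta^\star$, $v=X\beta$, $\Delta=v-\mu$ and $d_S=d_S(\mu)$. Let $N_n(f)$ be the prior integral of $f\exp\{\alpha\langle Z,\Delta\rangle-\alpha\|\Delta\|^2/2\}$, and let $D_n=N_n(1)$. Then $\Pi^n(\mathcal E)=N_n(1_{\mathcal E})/D_n$.

For a centered prior, write $v=P_SY+\zeta$ and $\eta_S=(I-P_S)\mu$. By Pythagoras, $\|\Delta\|^2=d_S^2+\|P_SZ+\zeta\|^2$ and
$$N_n(f)=\sum_Sw(S)\exp\Big\{\frac\alpha2\|P_SZ\|^2-\alpha\langle Z,\eta_S\rangle-\frac\alpha2d_S^2\Big\}\,\tilde{\mathsf E}_Sf.\tag{4}$$
Here $w(S)=\pi(S)\,\mathsf E(e^{-\alpha\|\zeta\|^2/2}\mid S)$, and $\tilde{\mathsf E}_S$ averages over the law of $\zeta$ tilted by $e^{-\alpha\|\zeta\|^2/2}$. Neither depends on $Y$. The variables $P_SZ$ and $\langle Z,\eta_S\rangle$ are independent. For the centered prior of Section 4, this $w$ is proportional to (3). Set
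$$F_w(\mu)=\sum_Sw(S)e^{-d_S^2}.$$

The first two lemmas are versions of standard prior-mass arguments; compare Castillo (2008) and Bhattacharya et al. (2019).

**Lemma 1.** *Let $F=F_w(\mu)$ for a centered prior, and $F=\int e^{-\alpha\|\Delta\|^2}d\Pi$ for a spherical prior $\Pi$. For $\alpha\in(0,1]$ and every event $\mathcal E$,*
$$\mathsf E\,\Pi^n(\mathcal E)\le\{\mathsf EN_n(1_{\mathcal E})/F\}^{1/2}.$$

*Proof.* In both cases
$$D_n\ge\int e^{\alpha\langle Z,x\rangle-\alpha\|x\|^2/2}\,\xi(dx)$$
for a nonrandom measure $\xi$ with $F'=\int e^{-\alpha\|x\|^2}d\xi\ge F$. In the centered case, take $\xi=\sum_Sw(S)\delta_{-\eta_S}$.

Apply Jensen's inequality with the probability measure $\xi'=e^{-\alpha\|x\|^2}\xi/F'$. It gives
$$\mathsf E(1/D_n)\le\frac1{F'}\int\mathsf Ee^{-\alpha\langle Z,x\rangle-\alpha\|x\|^2/2}\,\xi'(dx)\le\frac1F.$$
Now use $\Pi^n(\mathcal E)\le\Pi^n(\mathcal E)^{1/2}$ and Cauchy–Schwarz. ∎

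**Lemma 2.** *For either prior of Section 4, any family $\mathcal S$ of configurations, and any $t\ge0$,*
$$\mathsf E\,\Pi^n(S\in\mathcal S,\ \|\Delta\|^2\ge t)\le C_\alpha\Big\{\frac{e^{-\gamma t}}{F_w(\mu)}\sum_{S\in\mathcal S}w(S)e^{b|S|-\gamma d_S^2}\Big\}^{1/2}.$$

*Proof.* Bound the indicator of $\|\Delta\|^2\ge t$ by $e^{-\gamma t}e^{\gamma\|\Delta\|^2}$ and apply Lemma 1.

For the centered prior, the tilted law of $\zeta$ is $\mathsf N(0,P_S/(1+\alpha))$, and $\|\Delta\|^2\le d_S^2+2\|P_SZ\|^2+2\|\zeta\|^2$. By (4), the contribution of $S$ to $\mathsf EN_n(e^{\gamma\|\Delta\|^2})$ is at most
$$w(S)\{(1-\alpha-4\gamma)(1-4\gamma)\}^{-|S|/2}e^{-3\gamma d_S^2}\le w(S)e^{b|S|-\gamma d_S^2}.$$

For the spherical prior, omit the normalizing constant. The contribution of $S$ is then $w(S)\int_{V_S}e^{-3\gamma\|\Delta\|^2-\|v\|}dv$. Since $|\|v\|-\|\mu\||\le\|\Delta\|$,
$$c_\alpha e^{-(1-\alpha)\|\Delta\|^2}\le e^{\|\mu\|-\|v\|}\le C_\alpha e^{\gamma\|\Delta\|^2}.$$
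Gaussian integration bounds the contribution by $C_\alpha e^{-\|\mu\|}w(S)e^{b|S|-\gamma d_S^2}$. It also gives $F\ge c_\alpha e^{-\|\mu\|}F_w(\mu)$. ∎

**Lemma 3.** *The lists in (2) satisfy $\log|\mathcal L_s(T)|\le(32/\gamma)\mathcal R_{|T|+s}$.*

*Proof.* Consider the unit vectors of the form $(I-P_T)\nu$ with $\nu\in\mathcal C_s$. They lie in $\mathcal C_{|T|+s}$. If there are none, the list $\{T\}$ works. Otherwise choose a maximal $\sqrt\gamma$-separated subset, of size $q$.

For each chosen vector, extend $T$ by at most $s$ columns to a configuration whose span contains that vector. The normalized residual of any $\mu\in\mathcal C_s\setminus V_T$ is within $\sqrt\gamma$ of a chosen vector, so these configurations satisfy (2).

If $q<4$, the claim follows from $\mathcal R_1\ge1$. Otherwise multiply the chosen vectors by $(\frac12\log q)^{1/2}$. Each resulting Gaussian law has divergence $\frac14\log q$ from $\mathsf N(0,I)$. By Fano's inequality, every test among them has average error probability at least $1/4$. Hence $\mathcal R_{|T|+s}\ge\frac14\cdot\frac\gamma8\log q$. ∎

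The last lemma builds the hard design. In it, any small configuration that fits some test means well also nearly fits exponentially more of them, but misses those.

**Lemma 4.** *There is an absolute constant $C_0$ with the following property. Let $1\le k\le K$ be integers with $K\ge2$, and let $J\in\{k,K\}$. There are a matrix $X^0$ of rank at least $3$, with $n_0\le C_0J$ rows and at most $e^{C_0kK}$ columns, and a finite nonempty set $\mathcal M\subset\mathcal C_2(X^0)$, such that:*

*(a) every configuration $T$ with $|T|\le J$ satisfies*
$$\sum_{\mu\in\mathcal M}e^{-2d_T(\mu)^2}\le e^{-K/2}\sum_{\mu\in\mathcal M}e^{-d_T(\mu)^2};$$

*(b) for each $j\le k$ there is a subspace $\Gamma_j$ of dimension at most $2j$ such that every $v\in\mathcal C_j(X^0)$ is within $\|v\|/\sqrt{n_0}$ of $\Gamma_j$.*

*Proof.* **Step 1: base vectors.** Let $N=\lceil e^{68K}\rceil$. Let $e_1,\dots,e_{J+1}$ be the standard basis of $\mathbb R^{J+1}$, and write $E_A=\operatorname{span}\{e_q:q\in A\}$.

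For each nonempty proper subset $A$ of $\{1,\dots,J+1\}$, fix $q(A)\notin A$ and introduce indices
$$i=(A,r),\qquad 1\le r\le N^{\min(|A|,k+1)}.$$
Call $|A|$ the *level* of $i$. Choose $z_i\in E_A$ so that the coordinates $z_{iq}$, over all $i=(A,r)$ and $q\in A$, are algebraically independent over $\mathbb Q$. This is the usual generic representation of a transversal matroid (Edmonds 1967). The *base vectors* are the $e_q$ and the vectors $\bar x_i=z_i+e_{q(A)}$.

If $W$ is spanned by base vectors other than $\bar x_i$, then
$$z_i\in W\ \Rightarrow\ E_A\subseteq W,\qquad \bar x_i\in W\ \Rightarrow\ E_{A\cup\{q(A)\}}\subseteq W.\tag{5}$$
Indeed, $W$ is cut out by linear equations over the field generated by the coordinates of the other $z$'s. The numbers $1$ and $z_{iq}$, $q\in A$, are linearly independent over that field.

Next choose an invertible matrix $G$ such that, for every span $W$ of base vectors, each $y\in GW$ is within $\|y\|/(2\sqrt{n_0})$ of the span of the first $\dim W$ coordinates. The number $n_0$ is specified in Step 2 and does not depend on $G$.

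To find $G$, take an invertible $G_0$ whose first $\dim W$ rows are injective on $W$, for each of the finitely many $W$. Almost every matrix has this property. Put $G=\operatorname{diag}(\delta,\delta^2,\dots,\delta^{J+1})G_0$. For unit $x\in W$ and $d=\dim W$, the first $d$ coordinates of $Gx$ have norm at least a fixed multiple of $\delta^d$, and the others are $O(\delta^{d+1})$. So a small $\delta$ works.

**Step 2: the design.** Let $f_1,\dots,f_k$ be the standard basis of $\mathbb R^k$. If $J>k$, also take unit vectors $g_1,\dots,g_N$, at mutual distances at least $1$, in a further $\lceil16\log N\rceil$ coordinates. Normalized random sign vectors provide these, by Hoeffding's inequality.

For $i=(A,r)$, set $u_i=f_{|A|}$ if $|A|\le k$. If $|A|>k$, let $u_i$ take each of the values $g_1,\dots,g_N$ exactly $N^k$ times as $r$ varies.

For a small $\tau\in(0,1)$, put $\tau_l=\tau^{J+1-l}$. The columns of $X^0$ are
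$$(Ge_q,0)\qquad\text{and}\qquad x_i=(G\bar x_i,\ \tau_{|A|}u_i).$$
The bounds on the rank, the number $n_0$ of rows, and the number of columns are immediate. The vectors
$$\nu_i=\frac{x_i-(Ge_{q(A)},0)}{\tau_{|A|}}=(Gz_i/\tau_{|A|},\ u_i)$$
lie in $\mathcal C_2(X^0)$. Let $\mathcal M$ consist of the vectors $4\sqrt K\nu_i$.

In what follows $\tau\to0$ with everything else fixed. There are finitely many indices and sets of columns, so one sufficiently small $\tau$ serves for all of them.

**Step 3: the span of a set of columns.** Let $T$ be any set of at most $J$ columns, and let $W_T$ be the span of their base vectors. Put
$$H=\{q:e_q\in W_T\},\qquad h=|H|\le|T|.$$
Let $T_0\subseteq T$ consist of the columns whose base vectors lie in $E_H$. Every $x_i\in T_0$ has $A\cup\{q(A)\}\subseteq H$, and so has level at most $h-1$.

The base vectors of $T\setminus T_0$ are linearly independent modulo $E_H$. Otherwise one of them, say $\bar x_i$, would lie in the span of $E_H$ and the others. By (5) we would then have $A\cup\{q(A)\}\subseteq H$, which puts $x_i$ in $T_0$.

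Two facts follow. First, the base vectors of $T_0$ span $E_H$. Second, if a combination of the columns in $T$ has coefficients $\theta$ and first component $y\in\mathbb R^{J+1}$, then
$$|\theta_i|=O(\operatorname{dist}(y,GE_H))\quad\text{for every }x_i\in T\setminus T_0.\tag{6}$$

**Step 4: proof of (b).** Let $|T|\le j\le k$, and let $v\in V_T$ be a unit vector. By (6), the columns outside $T_0$ contribute $O(\tau)$ to its second component. The columns in $T_0$ contribute only to $\operatorname{span}\{f_1,\dots,f_j\}$.

The first component of $v$ lies in $GW_T$, so it is within $1/(2\sqrt{n_0})$ of $\operatorname{span}\{e_1,\dots,e_j\}$. Take $\Gamma_j$ to be the direct sum of these two spans.

**Step 5: proof of (a).** Say that $T$ *captures* $i$ if $d_T(\nu_i)<1/4$. Since $\tau_{|A|}\le\tau$, capture requires $z_i\in W_T$ once $\tau$ is small. There are then two possibilities. If $x_i\in T$, then $q(A)\in H$. If $x_i\notin T$, then $A\subseteq H$ by (5). In particular, nothing is captured when $h=0$.

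Suppose $h\ge1$, and put $h'=\min(h,k+1)$. Since $h\le J$, there are $N^{h'}$ indices of the form $i=(H,r)$. Express each such $z_i$ through the base vectors of $T_0$, and divide the same combination of columns by $\tau_h$. All levels involved are below $h$, so the result is $(Gz_i/\tau_h,O(\tau))$. Hence
$$d_T(\nu_i)\le2\quad\text{for these }N^{h'}\text{ indices}.\tag{7}$$

If $h\le k$, none of these indices is captured. To see this, suppose a combination with coefficients $\theta$ is within $\tau_h/4$ of $\tau_h\nu_i$. By (6), its coefficients outside $T_0$ are $O(\tau_h)$. Only columns of level $h$ have an $f_h$-coordinate, and they lie outside $T_0$. So the combination has $f_h$-coordinate $O(\tau_h^2)$, whereas $\tau_h\nu_i$ has $f_h$-coordinate $\tau_h$. This is a contradiction.

We now count the captured indices. At most $K$ of them have $x_i\in T$. The others belong to one of at most $2^K$ sets $A\subseteq H$, and there are two cases.

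* If $|A|\le k$, the previous paragraph gives $|A|\le h'-1$. So $A$ carries at most $N^{h'-1}$ indices.
* If $|A|>k$, then $h'=k+1$. Capture puts $u_i$ within $1/4$ of the projection of $V_T$ onto the $g$-coordinates, a subspace of dimension at most $K$. The $g$'s with this property project to $1/2$-separated points in the unit ball of that subspace, so there are at most $5^K$ of them. Thus at most $5^KN^{h'-1}$ indices of $A$ are captured.

The total is at most $K+10^KN^{h'-1}\le e^{-65K}N^{h'}$. By (7), $\sum_{\mathcal M}e^{-d_T(\mu)^2}\ge e^{-64K}N^{h'}$. So the captured indices contribute at most $e^{-K}\sum_{\mathcal M}e^{-d_T(\mu)^2}$ to the left side of (a).

Every other index has $d_T(\mu)^2\ge K$, and so $e^{-2d_T(\mu)^2}\le e^{-K}e^{-d_T(\mu)^2}$. Since $2e^{-K}\le e^{-K/2}$, this proves (a). ∎

### A.2 Proof of Theorems 1 and 3(a)

Theorem 1 is the case $\rho=\infty$. Constants in this subsection depend only on $\alpha$.

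Both $L_j$ and $\ell_j$ are nonincreasing, while $jL_j$ and $j\ell_j$ are nondecreasing. So $\Psi$ is nondecreasing and $\Psi(j)/j$ is nonincreasing, which makes $\Psi$ subadditive. Also $j\le\Psi(j)\le Cj\ell_j$.

For $\chi(T)=e^{b|T|+\Psi(|T|)}$, it follows that $Q\chi\le\chi/2$ and $\sum_Tw_0(T)\chi(T)\le1/2$. Therefore
$$\sum_Tw(T)e^{b|T|+\Psi(|T|)}\le1.\tag{8}$$

Fix $\mu\in\mathcal C_s$. It lies in the span of some configuration of size $s$, and $\binom ps\le e^{s\ell_s}$. Hence
$$F_w(\mu)\ge a_se^{-s\ell_s},\qquad a_s\ge e^{-C\Psi(s)}.\tag{9}$$

Let $j$ be the largest integer in $\{0,\dots,R\}$ with $\Psi(j)<s\ell_s$. We claim that
$$j\le\mathcal R_{j+s}\le C\Psi(s).\tag{10}$$
The first inequality holds because $j\le R$. If $j\le s$, then $\mathcal R_{j+s}\le2sL_s\le C\Psi(s)$. If $j>s$, then $j<s\ell_s$ gives $\ell_j\ge\ell_s-\log\ell_s\ge\ell_s/2$, and so
$$\mathcal R_{j+s}\le2jL_j\le2\Psi(j)\sqrt{L_j/\ell_j}\le2s\ell_s\sqrt{2L_s/\ell_s}\le3\Psi(s).$$

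For configurations of size greater than $j$, (8) and (9) give
$$\sum_{|T|>j}w(T)e^{b|T|-\gamma d_T^2}\le e^{-s\ell_s}\le F_w(\mu)/a_s.$$
For the others, use (2), Lemma 3, and the inequality $w\ge a_swQ_s$, which follows from (3):
$$\sum_{|T|\le j}w(T)e^{b|T|-\gamma d_T^2}\le e^{bj+C\mathcal R_{j+s}}\sum_{T,T'}w(T)Q_s(T,T')e^{-d_{T'}^2}\le e^{bj+C\mathcal R_{j+s}}F_w(\mu)/a_s .$$
By (10), the two sums together are at most $e^{C\Psi(s)}F_w(\mu)$. Lemma 2 now gives
$$\mathsf E\,\Pi^n(B_{M\Psi(s)})\le\tfrac12e^{-\Psi(s)}$$
for $M$ large enough.

For the dimension, apply Lemma 2 with $t=0$ and $\mathcal S=\{S:\Psi(|S|)>M's\ell_s\}$. By (8) and (9), the expected posterior mass of $\mathcal S$ is at most $Ce^{-(M'-C)s\ell_s/2}$. For large $M'$ this is at most $\frac12e^{-\Psi(s)}$.

A nonempty $S\notin\mathcal S$ has size $i\le M's\ell_s$, so $\ell_i\ge\max\{1,\ell_s/2-\log M'\}\ge c\ell_s$. When $\rho<\infty$, this gives $i\le\rho\Psi(i)/\ell_i\le M\rho s$. ∎

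### A.3 Proof of Theorems 2 and 3(b)

Again Theorem 2 is the case $\rho=\infty$. Constants are now absolute.

#### Part 1: the design

Put $m=\max\{1,\lfloor(s-1)/2\rfloor\}$, so that $2m\le s\le4m$. Put $\ell'=C_0^{-1}\log(p/s)$. Since $p\ge Cs$, we may assume that $\ell'\ge4$, and then $\ell'\asymp\ell_s$. Define
$$k_1=\Big\lceil\tfrac12\sqrt{\ell'/L}\Big\rceil,\qquad k=\min\{k_1,\lceil8\rho\rceil\},\qquad K=\lfloor\ell'/k\rfloor .$$
Take $J=K$ if $k=k_1$, and $J=k$ otherwise. Since $k\le\sqrt{\ell'}$ and $L\le\ell_s$,
$$K\ge\max(k,2),\qquad J/k\le4L,\qquad Km\asymp\varepsilon(L,\rho).$$

Let $X=\operatorname{diag}(1,X^0,\dots,X^0)$, with $m$ copies of the matrix in Lemma 4, and call its first column $x_0$. It has rank at least $3m+1\ge s$, at most $1+mp/s\le p$ columns, and at most $CKm$ rows. Repeat columns and add zero rows to make it $n\times p$. This creates no new spans.

We check that $L_s(X)\le CL$. Put $\Gamma_i=\mathbb R^{n_0}$ for $i>k$, so that $\dim\Gamma_i\le CLi$ for all $i$. By Lemma 4(b), each unit vector in $\mathcal C_{2j}$ is within $n_0^{-1/2}$ of a subspace
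$$\Gamma=\mathbb Rx_0\oplus\Gamma_{j_1}\oplus\dots\oplus\Gamma_{j_m},\qquad j_1+\dots+j_m\le2j.$$
There are at most $2^{m+2j}$ such subspaces, each of dimension at most $CLj$. Since $\mathsf Ee^{\chi_d^2/4}=2^{d/2}$, we have $\mathsf E\max_\Gamma\|P_\Gamma Z\|^2\le C(m+Lj)$.

The approximation errors lie in the $mn_0$ block coordinates, so they add at most $Cm$ to (1). Thus
$$\mathcal R_j\le C(m+Lj)\le CLj\quad\text{for }j\ge s,\tag{11}$$
and best subset selection attains this bound.

Regard $\mathcal M^m$ as a set of means in $\mathcal C_{2m}$, with one element of $\mathcal M$ in each block. We claim that every $S$ with $|S|\le\rho s$ satisfies
$$2^{-|S|/2}\sum_{\mu\in\mathcal M^m}e^{-2d_S(\mu)^2}\le e^{-Km/4}\sum_{\mu\in\mathcal M^m}e^{-d_S(\mu)^2}.\tag{12}$$
Both sums factor over the blocks, and the ratio within each block is at most $1$.

If $J=K$, a block in which $S$ has at most $K$ columns gains a factor $e^{-K/2}$ by Lemma 4(a). Any other block gains at least $2^{-K/2}\le e^{-K/4}$ from its share of $2^{-|S|/2}$.

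Otherwise $J=k\ge8\rho$. Then at most $\rho s/k\le m/2$ blocks contain more than $k$ columns of $S$, and each remaining block gains $e^{-K/2}$. This proves (12).

Let $\mathcal E=\{|S|\le\rho s,\ \|\Delta\|^2\le Km/16\}$. By Lemma 1, it suffices to find a mean in $\mathcal C_s$ for which
$$\mathsf EN_n\big(1_{\{|S|\le\rho s\}}e^{-2\|\Delta\|^2}\big)\le2e^{-Km/4}F,\tag{13}$$
since then $\mathsf E\,\Pi^n(\mathcal E)\le2e^{-Km/16}$.

#### Part 2: centered priors

For every $\zeta\in V_S$ and $\alpha\le1$,
$$\mathsf Ee^{\alpha\|P_SZ\|^2/2-2\|P_SZ+\zeta\|^2}\le(2\pi)^{-|S|/2}\int_{V_S}e^{-2\|z+\zeta\|^2}dz=2^{-|S|}.$$
Also $\mathsf Ee^{-\alpha\langle Z,\eta_S\rangle-\alpha d_S^2/2}\le1$. By (4), the left side of (13) is therefore at most
$$\sum_{|S|\le\rho s}w(S)2^{-|S|/2}e^{-2d_S(\mu)^2}.$$
Multiply (12) by $w(S)$ and sum over $|S|\le\rho s$. This shows that (13) holds after summation over $\mu\in\mathcal M^m$. Hence it holds for at least one such $\mu$.

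#### Part 3: spherical priors

Now $s\ge3$, so $\mu_t=\mu+tx_0$ lies in $\mathcal C_s$ for all $\mu\in\mathcal M^m$ and $t>0$. The prior is a mixture of the uniform laws $\omega_{S,r}$ on the spheres of radius $r\ge0$ in the spaces $V_S$. We show that, for one large $t$, all $r$, and all $|S|\le\rho s$,
$$\sum_{\mu\in\mathcal M^m}\int e^{-2\|v-\mu_t\|^2}d\omega_{S,r}\le2e^{-Km/4}\sum_{\mu\in\mathcal M^m}\int e^{-\|v-\mu_t\|^2}d\omega_{S,r}.\tag{14}$$

Let $B=\sqrt{Km}+\max_{\mathcal M^m}\|\mu\|$, and take $t\ge B$. If $x_0\notin V_S$, then $V_S\perp x_0$. In that case, and also when $|r-t|>B$, we have $\|v-\mu_t\|^2\ge Km$ on the whole sphere. So (14) holds pointwise.

In the remaining case, consider the cap
$$v=(r^2-\|y\|^2)^{1/2}x_0+y,\qquad y\in V_S\cap x_0^\perp,\quad\|y\|\le t^{1/4}.$$
Off this cap the integrands are at most $e^{-(t^{1/4}-B)^2}$ for large $t$, while the area of the sphere is polynomial in $t$. On the cap the $x_0$-coordinate is $r+O(t^{-1/2})$, and the area element is $\{1+o(1)\}\,dy$. So for $\theta\in\{1,2\}$, uniformly in $|r-t|\le B$,
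$$\int e^{-\theta\|v-\mu_t\|^2}d\,\mathrm{area}=\{1+o(1)\}(\pi/\theta)^{(|S|-1)/2}e^{-\theta(r-t)^2-\theta d_S(\mu)^2}.$$
By (12), the ratio of the two sums in (14) is at most $\{\sqrt2+o(1)\}e^{-Km/4}$. There are finitely many $S$ and $\mu$, so (14) holds for large $t$.

Integrate (14) over the prior law of $(S,r)$. For a spherical prior, $\mathsf EN_n(f)\le\int f\,d\Pi$ when $f\ge0$, and $F\ge\int e^{-\|\Delta\|^2}d\Pi$. Hence (13) holds for at least one $\mu_t$. ∎

### A.4 Proof of Theorem 4

Use the design of Appendix A.3 with $s=3$ and $m=1$, but take $k=6$ and $J=K=\lfloor\ell'/6\rfloor$. For large $p$ we have $K\ge6$ and $K\asymp\log p$.

Every unit vector in $\mathcal C_6$ is within $n_0^{-1/2}$ of $\mathbb Rx_0\oplus\Gamma_6$, which has dimension at most $13$. The argument for (11) gives $\mathcal R_3\le C$.

Since $J=K$, inequality (12) holds for every $S$. Parts 2 and 3 therefore apply with $\rho=\infty$. They produce a $2$-sparse and a $3$-sparse truth, respectively, for which $\mathsf E\,\Pi^n(\|\Delta\|^2\le K/16)\le2e^{-K/16}$. ∎

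## References

Abramovich, F. and Grinshtein, V. (2010). MAP model selection in Gaussian regression. *Electron. J. Stat.* 4, 932–949.

Bhattacharya, A., Pati, D. and Yang, Y. (2019). Bayesian fractional posteriors. *Ann. Statist.* 47, 39–66.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42, 273–325.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* 2, 1281–1299.

Edmonds, J. (1967). Systems of distinct representatives and linear algebra. *J. Res. Nat. Bur. Standards* 71B, 241–245.

Gao, C., van der Vaart, A. W. and Zhou, H. H. (2020). A general framework for Bayes structured linear models. *Ann. Statist.* 48, 2848–2878.

George, E. I. (2010). Dilution priors: compensating for model space redundancy. *IMS Collections* 6, 158–165.

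Kojima, M. and Komaki, F. (2016). Determinantal point process priors for Bayesian variable selection in linear regression. *Statist. Sinica* 26, 97–117.

Krishna, A., Bondell, H. D. and Ghosh, S. K. (2009). Bayesian variable selection using an adaptive powered correlation prior. *J. Statist. Plann. Inference* 139, 2665–2674.

Liu, C., Yang, Y., Bondell, H. and Martin, R. (2018). Bayesian inference in high-dimensional linear models using an empirical correlation-adaptive prior. arXiv:1810.00739.

Ma, L. (2015). Scalable Bayesian model averaging through local information propagation. *J. Amer. Statist. Assoc.* 110, 795–809.

Martin, R., Mess, R. and Walker, S. G. (2017). Empirical Bayes posterior concentration in sparse high-dimensional linear models. *Bernoulli* 23, 1822–1847.

Prasadan, A. and Neykov, M. (2024). Information theoretic limits of robust sub-Gaussian mean estimation under star-shaped constraints. arXiv:2412.03832.

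Rigollet, P. and Tsybakov, A. (2011). Exponential screening and optimal rates of sparse estimation. *Ann. Statist.* 39, 731–771.

Vol'berg, A. L. and Konyagin, S. V. (1987). On measures with the doubling condition. *Izv. Akad. Nauk SSSR Ser. Mat.* 51, 666–675.

Zhang, L. (2027). Sharp worst-case minimax risk bounds for projected nearest neighbor estimators. arXiv:2612.45530.
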